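\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,a4}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\Aa}{{\cal{A}}}
\newcommand{\Cc}{{\cal{C}}}
\newcommand{\Kk}{{\cal{K}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\proof}{\smallskip{\noindent\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\par\medbreak}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theo}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}

\title{Solving the periodic Toda lattice \\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral data linearize the Toda lattice of period $n$, but the classical
way back to matrix entries goes through theta functions of $n-1$ variables.
We give a randomized algorithm which computes $\ell$ digits of the state
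at time $t$ in $O(n\ell^C)$ bit operations, for an absolute constant $C$.
It requires that $n$, $|t|$ and the entries be at most $2^\ell$ in size,
and that nonzero off-diagonal entries be at least $\exp(-2^\ell)$.
Nothing is assumed about the spectrum: gaps may be closed, bands may be
exponentially thin and the matrix may be reducible.

After a small random perturbation, one period of the solution can be read off
a finite Jacobi matrix with explicit spectral data, whose order is $n$ times
a power of $\ell$. This matrix is reconstructed in bidiagonal coordinates,
for a permutation selected by convex minimization.
\end{abstract}

\medbreak
{\noindent\bf Keywords:} Toda lattice, periodic Jacobi matrix,
inverse eigenvalue problem, bidiagonal coordinates, bit complexity.

\smallbreak
{\noindent\bf MSC-class:} 65F18; 37K10; 65Y20.

\section{Introduction}

Let $T$ be the doubly infinite symmetric tridiagonal matrix given by
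\[ (Tu)_k = b_{k-1}u_{k-1} + a_k u_k + b_k u_{k+1}, \]
where $a_k \in \RR$ and $b_k \ge 0$ have period $n$.
The {\it Toda lattice} is the system
\begin{equation}
\dot a_k = b_k^2 - b_{k-1}^2, \qquad
\dot b_k = \tfrac12\, b_k (a_{k+1} - a_k).
\label{eq:toda}
\end{equation}
If $b_n = 0$ and $b_1,\ldots,b_{n-1} > 0$, then $T$ splits into copies of a
finite Jacobi matrix and the lattice is {\it open}.
In this case Moser (\cite{Moser}) showed that the eigenvalues $\lambda_i$
stay fixed, while the {\it norming constants} $w_i$, the first coordinates of
the unit eigenvectors, are multiplied by $e^{\lambda_i t/2}$ and normalized.
The state at any time, however distant, is thus obtained from one direct and
one inverse eigenvalue problem.
The algorithms of de Boor and Golub, Gragg and Harrod, and Laurie
(\cite{BG}, \cite{GH}, \cite{Laurie}) solve the inverse problem with
$O(n^2)$ arithmetic operations.
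So does that of Leite, Saldanha and Tomei (\cite{LST}), whose
{\it bidiagonal coordinates} remain valid at reducible matrices.
These authors found that accuracy depends strongly on the order of the
eigenvalues, and proposed an order on experimental grounds.

When all $b_k$ are positive, the flow is linear on the Jacobian of a
hyperelliptic curve, generically of genus $n-1$, and the solution is expressed
by theta functions (\cite{DT}, \cite{vM}, \cite{Teschl}).
It is much less clear that this is an efficient way to compute it.
The cost of summing a theta series grows exponentially with the genus
(\cite{DHBHS}). Riemann-Hilbert methods reach large genus in practice, for
instance for the KdV equation (\cite{BNT}). Cantor's algorithm (\cite{Cantor})
adds points of the Jacobian with few field operations, but does not control
the precision needed over $\RR$. Precision is a real concern, since for
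disordered entries the bands of the spectrum are exponentially thin in $n$.
Direct time stepping takes on the order of $n|t|$ operations.
We know of no earlier bound on the bit complexity of the periodic lattice
which is subquadratic in $n$ and polylogarithmic in $t$.

In this paper we show that the state at time $t$ costs little more than
writing it down.

\begin{theo}
\label{theo:main}
There are a constant $C$ and a randomized algorithm with the following
property. Let $\ell \ge 2$, let $n$, $|t|$, $|a_k|$, $b_k$ be at most $2^\ell$,
and let each $b_k$ be either zero or at least $\exp(-2^\ell)$.
The input consists of $t$, the $a_k$ and the logarithms of the nonzero $b_k$,
as binary fractions with $O(\ell)$ digits.
The algorithm takes $O(n\ell^C)$ bit operations and, with probability at least
$1 - 2^{-\ell}$, returns all $a_k(t)$ and the logarithms of all nonzero
$b_k(t)$ with error at most $2^{-\ell}$.
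\end{theo}

The probability refers only to the coins of the algorithm, not to the input.
We have not tried to optimize $C$, and make no claim about practical
running times.

The main step is proposition \ref{prop:model}, which reduces the Jacobi
inversion problem on the spectral curve to one finite inverse eigenvalue
problem. The finite matrix has $\ell^{O(1)}$ eigenvalues in each band,
and time enters its norming constants only through $n$ phases reduced modulo
one. Behind it lies Widom's theory of orthogonal polynomials on several
intervals (\cite{Widom}), in the Hardy space form of Sodin and Yuditskii
(\cite{SY}), with an error controlled by a Hankel operator as in scattering
theory (\cite{GC}). That theory is asymptotic for a fixed set of bands.
We need estimates which are uniform in the number and in the widths of the
bands; they come from a bound on sums of Green's functions,
lemma \ref{lemma:green}, and from poles which cluster geometrically at the
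band edges, as in Newman's approximation of $|x|$ (\cite{Newman}).

The finite problem must then be solved in nearly linear time.
This is done in sections 5 and 6, by factoring the triangular matrix of
\cite{LST} recursively, in an order for which it is provably well enough
conditioned. Section 7 treats the direct problem. In section 8 we
add up the costs and obtain a similar result for the unshifted $QR$ iteration
on positive definite Jacobi matrices.

\section{Norming constants and fast sums}

A quantity is {\it moderate} if its absolute value is at most
$\exp(\ell^{O(1)})$. A computation is {\it fast} if it takes $n\ell^{O(1)}$
bit operations on a random access machine. The letter $\eta$ denotes a
tolerance, which may be chosen freely as long as $1/\eta$ is moderate, and to
{\it compute} a number is to approximate it within any such tolerance.
Numbers which may be very large or very small are handled through their
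signs and logarithms. We work with $\ell^{O(1)}$ digits. Thus arithmetic
operations and elementary functions cost $\ell^{O(1)}$, and we can afford
$\ell^{O(1)}$ successive stages which amplify errors by moderate factors.

For a measure $\sum_{i=1}^N w_i^2 \delta_{\lambda_i}$, not necessarily
normalized, let $h_k$ be the least squared norm of a monic polynomial of
degree $k$. The off-diagonal entries of the associated Jacobi matrix are
$\sqrt{h_k/h_{k-1}}$. Heine's formula reads
\begin{equation}
\tau_k := h_0 h_1 \cdots h_{k-1} = \sum_{|S| = k}\; \prod_{i \in S} w_i^2
\prod_{i<j,\; i,j \in S} (\lambda_i - \lambda_j)^2 .
\label{eq:heine}
\end{equation}
All terms are positive. Hence errors $\eta$ in the numbers $\log|w_i|$ and
$\log|\lambda_i - \lambda_j|$ change $\log h_k$ by $O(N^2\eta)$.
The following result is proved in sections 5 and 6.

\begin{prop}
\label{prop:finite}
Suppose that $N \le 2^\ell$, that the $\lambda_i$ lie in an interval of length
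less than $1$ and are at least $2^{-\ell}$ apart, and that
$|\log|w_i|| \le 2^\ell$. Then $\log h_0, \ldots, \log h_{N-1}$ can be found
with error $2^{-\ell}$, deterministically, in $N\ell^{O(1)}$ bit operations.
\end{prop}

We use a standard form of the fast multipole method on the line
(\cite{YR}). On $[\delta, 2]$, each of the functions $1/x$, $1/x^2$, $\log x$
is within $\eta$ of an explicit combination of $O(\log^2(1/\delta\eta))$
exponentials $e^{-\gamma x}$, $\gamma \ge 0$, with coefficients and exponents
of size $(\delta\eta)^{-O(1)}$.
For the first two, apply the trapezoidal rule to
$x^{-p} = \int_\RR \exp(ps - xe^s)\,ds$, $p = 1,2$ (\cite{BM});
for the third, integrate the first. For points $y_1 \le y_2 \le \cdots$,
the {\it running sums} $s_i = \sum_{j<i} e^{-\gamma(y_i - y_j)} x_j$ satisfy
\begin{equation}
s_{i+1} = e^{-\gamma(y_{i+1} - y_i)} (s_i + x_i),
\label{eq:running}
\end{equation}
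with multipliers at most $1$, and similarly for $j > i$.
Therefore, if $1/\delta$ and the $x_j$ are moderate, sums against any of the
kernels $1/x$, $1/x^2$, $\log|x|$ cost $\ell^{O(1)}$ per point.
Pairs closer than $\delta$, of which we allow $\ell^{O(1)}$ per point, are
subtracted and treated separately.

As an application, consider a {\it secular function}
\begin{equation}
F(\lambda) = \lambda - a - \sum_j \frac{r_j}{\lambda - d_j},
\qquad 0 < r_j \le 1,
\label{eq:secular}
\end{equation}
with zeros and distinct poles in $[-1,1]$. It has one zero in each interval
cut out by the poles, and $F' \ge 1$. Bisect all intervals simultaneously,
abandoning one when it is shorter than $\eta$ or when $|F|$ is found to be less
than $\eta$ at its midpoint. This computes the zeros at a cost of
$\ell^{O(1)}$ each. The same method applies to $\sum_j 1/(\lambda - d_j)$.

\section{Periodic spectral data}

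We begin with some standard facts (\cite{vM}; \cite{Teschl}, chapter 7).
Assume $n \ge 3$ and $A = b_1 \cdots b_n > 0$. The trace of the monodromy
matrix of $Tu = \lambda u$ is $\Delta = P/A$, where $P$ is monic of degree $n$.
The spectrum $E = \Delta^{-1}([-2,2])$ consists of {\it bands}
$E_1, \ldots, E_n$, numbered from left to right. The two ends of a gap are
eigenvalues of the same real symmetric $n \times n$ matrix, the restriction
of $T$ to either periodic or antiperiodic sequences.
The closure of the $j$-th gap contains one zero $c_j$ of $P'$ and one
eigenvalue $\mu_j$ of the block of $T$ with indices $1, \ldots, n-1$.
Let $v_j$ be the corresponding unit eigenvector and
$Q = \prod_j (\lambda - \mu_j)$. Then
\[ \Delta(\mu_j) = \rho_j + \rho_j^{-1}, \qquad
\rho_j = -\frac{b_{n-1} v_j(n-1)}{b_0 v_j(1)}, \]
and $\rho_j$ has the sign $(-1)^{n-j}$.

In this section and the next we assume that $T$ is {\it generic}, in the
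following sense: $\|T\| \le 1/4$, $\log(1/A) \le 2^{O(\ell)}$, and for a small
number $\delta = 2^{1-s}$, with $s = O(\ell)$ an integer, all gaps have length at
least $\delta$ and $|\log|\rho_j|| \ge 2\delta$ for all $j$.
Bands may still be extremely thin. Since $c_j$ is a zero of the logarithmic
derivative of $P \pm 2A$, which has poles at both ends of the gap, its distance
to $E$ is at least $\delta/n$.

Let $\Omega$ be the complement of $E$ in the Riemann sphere. The equation
$z + 1/z = \Delta(\lambda)$ defines a proper map $z$ of degree $n$ from
$\Omega$ onto the unit disk, with $z \sim A\lambda^{-n}$ at infinity.
Set $R = P^2 - 4A^2$ and $\sqrt R = A(1/z - z)$.
Let $\Gamma_i$ be the band $E_i$ traversed on both sides, counterclockwise,
and let $\Gamma$ be the union of the $\Gamma_i$. The map $z$ identifies
$\Gamma_i$ with the unit circle and serves as a coordinate there.
Let $m_i$ be the probability measure $|dz|/2\pi$ on $\Gamma_i$, also regarded
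as a measure on $E_i$. With $m = \sum m_i$ and
$U_i(\lambda) = \int \log|\lambda - x|\,dm_i(x)$ we have
\begin{equation}
dm = \frac{P'\,d\lambda}{2\pi i\sqrt R}, \qquad
\sum_i U_i = \log A - \log|z| ;
\label{eq:dm}
\end{equation}
the second formula is the mean of $\log|P - 2A\cos\theta|$.

As $|\Delta(c_j)| \ge |\Delta(\mu_j)|$, all the points $z(c_j)$ and
$z(\mu_j)$ belong to $I = [-1+\delta, 1-\delta]$.
Let $\Cc$ be the curve of points at distance $\delta/10$ from $I$, and let
$\Aa$ be the closed annular region between $\Cc$ and its image under
$z \mapsto 1/z$. In the plane of $\zeta = z + 1/z$, slit along the two rays
which form the image of $I$, the polynomial $\Delta$ has $n$ univalent inverse
branches $\lambda_i$. Their images are disjoint, and
$\lambda_i([-2,2]) = E_i$. To {\it continue} a function from $E_i$ is to
compose it with $\lambda_i$ and extend it analytically to $z \in \Aa$.

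Let $y$ be a point of another band or a zero of $P'$. By Koebe's theorems,
$|\lambda_i'/(\lambda_i - y)|$ and $|\lambda_i''/\lambda_i'|$ are at most $4$
divided by the distance from $\zeta$ to the slits. For $z \in \Aa$ this
distance is at least $\delta^2/10$, and $|\zeta| = O(1/\delta)$.
Integrate from $\zeta = 0$ vertically up or down to height of order $1/\delta$, then
horizontally, then vertically back. We obtain
\begin{equation}
|\log(\lambda_i - y)| = O(\ell) \ \hbox{ on } \Aa, \qquad
\left|\log \frac{\lambda_i'(\zeta)}{\lambda_i'(0)}\right| = O(\ell)
\ \hbox{ on } [-2,2].
\label{eq:koebe}
\end{equation}

Let $G$ be the Green's function of $\Omega$. The next estimate is the reason
why few nodes per band will suffice.

\begin{lemma}
\label{lemma:green}
For $j = 1, \ldots, n-1$, let $y_j$ be a point of the $j$-th gap with
$z(y_j) \in I$. If $z(\lambda_0) \in \Cc$, then
$\sum_j G(\lambda_0, y_j) = O(\ell^2)$.
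\end{lemma}

\proof
Put $u = G(\lambda_0, \cdot)$, $z_0 = z(\lambda_0)$ and $z_j = z(y_j)$.
Write $\sum^z$ for a sum over the $n$ preimages of $z$. Comparing singularities
and boundary values,
\begin{equation}
\sum\nolimits^z u = \log\left|\frac{1 - \bar z_0 z}{z - z_0}\right| .
\label{eq:push}
\end{equation}
We treat the gaps in which $\Delta > 0$; the others are symmetric.
The component of $\{\re\Delta > 0\}$ containing such a gap is simply connected,
by the maximum principle, and invariant under conjugation. It thus meets $\RR$
in an interval, contains exactly one critical point, and is mapped with degree
two. For $z$ in the right half disk, let $u_j(z)$ be the sum of $u$ over the two
preimages in this component. Then $u_j$ is positive, harmonic except possibly at
$z_0$, and $u(y_j) \le u_j(z_j)$. Moreover $\sum_j u_j \le \sum^z u$.

The interval $[\delta/1000, 1-\delta]$ is covered by $O(\ell)$ disks centered on
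it whose doubles lie in the half disk and avoid $z_0$. At each center
(\ref{eq:push}) is $O(\ell)$. By Harnack's inequality, the indices with
$z_j \ge \delta/1000$ contribute $O(\ell^2)$.

For the remaining indices write $z = (\delta/20)e^{-r + i\theta}$.
In the gaps $|z| \ge A$, so that the points $z_j$ have $3 \le r \le r_1 - 1$ for
some $r_1$ with $\log r_1 = O(\ell)$.
On the disk $|z| \le \delta/20$ we have $\sum^z u = O(\ell)$. There the function
$\sum^z u \log u$ is continuous and subharmonic, and its absolute value is
$O(\ell^2)$ because $\log n \le \ell$. Away from the critical values its
Laplacian is $\sum^z |\nabla u|^2/u$, with derivatives taken in $(r,\theta)$.
Jensen's formula gives the first of the estimates
\[ \iint_{r > 0} r \sum\nolimits^z \frac{|\nabla u|^2}{u}\,dr\,d\theta
= O(\ell^2), \qquad
\iint_{1 < r < r_1} \frac1r \sum\nolimits^z u \,dr\,d\theta = O(\ell^2), \]
and the second is clear. By the Cauchy-Schwarz inequality, the integral of
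$\sum^z |\nabla u|$ over $1 < r < r_1$ is $O(\ell^2)$.
The mean value property on a disk of radius $1$ in the coordinates
$(r,\theta)$ yields
\[ u_j(z_j) \le \max_{1 \le r \le r_1} \int_{-\pi/2}^{\pi/2} u_j \,d\theta
\le \int_{-\pi/2}^{\pi/2} u_j|_{r=1}\,d\theta +
\int_1^{r_1}\!\!\int_{-\pi/2}^{\pi/2} |\nabla u_j|\,d\theta\,dr . \]
Summing over $j$ we again get $O(\ell^2)$.
\qed

The frequencies of the flow are the periods of an Abelian integral of the
second kind. We describe it in a form suitable for computation.
Let $\bar a$ be the mean of the $a_k$ and set
\[ \sigma(x) = \frac{x - \bar a}{n} + \sum_{j=1}^{n-1} \frac{\gamma_j}{x - c_j}. \]
We determine $\gamma \in \RR^{n-1}$ from the linear system
\begin{equation}
\int (U_{i+1} - U_i)\,\sigma\,dm = -\int x\,d(m_{i+1} - m_i),
\qquad 1 \le i < n.
\label{eq:freq}
\end{equation}

\begin{lemma}
\label{lemma:freq}
The matrix of (\ref{eq:freq}) has an inverse of moderate norm.
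For the solution, and for a suitable real constant $c$, the multivalued function
\[ \chi(\lambda) = \lambda + c + \int \log(\lambda - x)\,\sigma(x)\,dm(x) \]
has real part zero on $E$. It increases by $2\pi i\nu_j$ around $E_j$, where
$\nu_j = \int \sigma\,dm_j$, and $\sum_j \nu_j = 0$.
\end{lemma}

\proof
If $F$ is a polynomial of degree at most $n$, with coefficient $F_n$ in
degree $n$, then (\ref{eq:dm}) and Cauchy's formula give
\begin{equation}
\int \frac{F(x)}{P'(x)} \frac{dm(x)}{\lambda - x}
= \frac{F(\lambda)}{\sqrt{R(\lambda)}} - F_n .
\label{eq:cauchy}
\end{equation}
Taking $F = P'$ and $\lambda = c_j$ shows that $\int dm/(x - c_j) = 0$.
Also $\int x\,dm = n\bar a$, so that $\int \sigma\,dm = 0$ for every $\gamma$.
Taking $F = P'\sigma$ gives $\chi' = P'\sigma/\sqrt R$, which is imaginary on
the bands. Thus $\re\chi$ is constant on each band, and (\ref{eq:freq}) says
that these constants agree.

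Now omit the first term of $\sigma$ and let
$V = \int \log|\lambda - x|\,\sigma\,dm$. This function is harmonic in $\Omega$
and constant on each band. The differences of consecutive constants form the
image of $\gamma$ under the matrix of the system. If they are at most $1$ in
absolute value, the oscillation of $V$ is at most $n$, and hence
$|V'(c_j)| = O(n^2/\delta)$. By (\ref{eq:cauchy}),
$V'(c_j) = \gamma_j P''(c_j)/\sqrt{R(c_j)}$. At $c_j$ we have
$|P''/\sqrt R| \ge |P''/P| = \sum_{P(x)=0} (c_j - x)^{-2} \ge 1$.
Therefore $|\gamma_j| = O(n^2/\delta)$.
\qed

\section{The finite model}

Fix $t$ and choose real numbers $\alpha_j$ such that
\begin{equation}
\alpha_j \equiv t\nu_j/2 \pmod 1, \qquad |\alpha_j| \le 2, \qquad
\sum_j \alpha_j = 0.
\label{eq:alpha}
\end{equation}
For this it suffices to round approximations of the partial sums of the
$t\nu_j/2$. Factor $Q = Q_1Q_2$, where
$Q_1 = \prod_{|\rho_j| > 1}(\lambda - \mu_j)$, and let $d = \deg Q_1$.
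All these spectral data refer to time $0$. On $E$ define
\[ W = \frac{Q_2}{Q_1 P'} \exp\Big(-2\sum_j \alpha_j U_j\Big). \]
This is positive, since $Q$ and $P'$ both have one zero in each gap.
By (\ref{eq:dm}),
\begin{equation}
U_i = \log A - \sum_{j \ne i} U_j \quad \hbox{on } E_i,
\label{eq:self}
\end{equation}
so $W$ can be continued from each band, and the continuation has no zeros.

Next we introduce a quadrature rule. With $\xi_r = 1 - 2^{-r}$, put
\[ D(z) = \prod_{r=0}^{s-1} (1 - \xi_r^2 z^2), \qquad
B(z) = z^{2s} \frac{D(1/z)}{D(z)} . \]
Thus $B$ is the Blaschke product with zeros $\pm\xi_r \in I$.
If $\xi_r \le x \le \xi_{r+1}$, then
$(\xi_{r+1} - x)/(1 - \xi_{r+1}x) \le 1/2$. Hence $|B| \le 1/2$ on $I$ and,
by Cauchy's estimate for $B'$, $|B| \le 2/3$ on $\Cc$.
For an integer $K \ge 2$, let $z_l$ be the $2sK$ solutions of $B^{2K} = -1$ on the
upper half of the unit circle, and set
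\[ \zeta_l = z_l + 1/z_l, \qquad \omega_l = \frac{1}{K|B'(z_l)|}, \qquad
x_{il} = \lambda_i(\zeta_l) \in E_i . \]
If $\varphi(z) = \varphi(1/z)$ is analytic on $\Aa$, then
\begin{equation}
\Big| \sum_l \omega_l \varphi(z_l) -
\int_{|z|=1} \varphi\,\frac{|dz|}{2\pi} \Big|
= O(\delta^{-1}) \max_{\Cc} |\varphi B^{2K}| .
\label{eq:quad}
\end{equation}
Indeed, the sum is that of the residues of
$\varphi B^{2K}(1 + B^{2K})^{-1}dz/z$ in $\Aa$. On the outer boundary write
$B^{2K}(1+B^{2K})^{-1} = 1 - (1 + B^{2K})^{-1}$ and use $B(1/z) = 1/B(z)$.

Let $\tilde W = W/(D(z)D(1/z))^K$ and $k_0 = nsK$. The {\it model} is the
measure with $2k_0$ atoms
\[ \sum_{i,l} \omega_l\, \tilde W(x_{il})\, \delta_{x_{il}} . \]

\begin{prop}
\label{prop:model}
Let $T$ be generic, let $\eta$ be small, and let $K$ be a sufficiently large
multiple of $\ell^2 + \log(1/\eta)$. Then the numbers $h_k$ of the model satisfy
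\[ \frac{h_{k_0+d+k+1}}{h_{k_0+d+k}} = b_k(t)^2\,(1 + O(\eta)),
\qquad 0 \le k < n. \]
\end{prop}

\proof
We first build an orthonormal basis of $L^2(\Gamma, \tilde W dm)$ in which
multiplication by $\lambda$ is $T(t)$. Let $\psi$, $\psi^\ast$ be the solutions
of $Tu = \lambda u$, $u_0 = 1$, with $\psi_{k+n} = \psi_k/z$ and
$\psi^\ast_{k+n} = z\psi^\ast_k$. As is well known, $Q_1\psi_k$ and
$Q_2\psi^\ast_k$ are analytic in $\CC \setminus E$ and, in the coordinate $z$,
across $\Gamma$, where $\psi^\ast = \bar\psi$. At infinity $\psi_k$ has exact
order $\lambda^k$ and $\psi_k\psi^\ast_k \to 1$.

Equation (\ref{eq:toda}) is $\dot T = ZT - TZ$, where
$(Zu)_k = (b_k u_{k+1} - b_{k-1}u_{k-1})/2$. Let $\Psi$, $\Psi^\ast$ solve
$\dot u = Zu$ with initial values $\psi$, $\psi^\ast$. They satisfy
$T(t)u = \lambda u$. Each is governed by a linear system of size $n$ with
coefficients analytic in $z \ne 0$, so that $Q_1\Psi_k$ and $Q_2\Psi^\ast_k$
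remain analytic, and $\Psi^\ast = \bar\Psi$ on $\Gamma$. Furthermore
\[ \frac{\dot\Psi_k}{\Psi_k} = \frac{\lambda - a_k}{2}
- b_{k-1}\frac{\Psi_{k-1}}{\Psi_k}, \qquad
\frac{\dot\Psi^\ast_k}{\Psi^\ast_k} = -\frac{\lambda - a_k}{2}
+ b_k\frac{\Psi^\ast_{k+1}}{\Psi^\ast_k}, \]
and the last term of each equation is analytic and vanishes at infinity.
Hence $e^{-\lambda t/2}\Psi_k$ has exact order $\lambda^k$ there, and
$\Psi_k\Psi^\ast_k \to 1$. By (\ref{eq:alpha}), the function
\[ g = \exp\Big( -\frac{t\chi}{2} +
\sum_j \alpha_j \int \log(\lambda - x)\,dm_j(x) \Big) \]
is single valued in $\CC \setminus E$, and $e^{\lambda t/2}g$ is analytic and
nonzero at infinity. We take it real for large real $\lambda$. It is analytic
in $z$ across $\Gamma$, by (\ref{eq:dm}) and $d\chi = -\sigma\,dz/z$.
On $\Gamma$ we have $W = Q_2/(Q_1P'|g|^2)$. Define
\[ f_k = gQ_1\Psi_k, \qquad f^\ast_k = Q_2\Psi^\ast_k/g, \qquad
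e_k = f_k D(z)^K . \]
At infinity $f_k \sim \kappa_k\lambda^{k+d}$ and
$f^\ast_k \sim \kappa_k^{-1}\lambda^{n-1-k-d}$, and the three term recurrence
gives $\kappa_k = b_k(t)\kappa_{k+1}$. On $\Gamma$,
$\bar e_k\tilde W = f^\ast_k/(P'D^K)$. Let $f$ be analytic in
$\CC \setminus E$ and continuous up to $\Gamma$, with
$f = f_\infty\lambda^{k+d} + O(\lambda^{k+d-1})$. Taking the residue at infinity,
\begin{equation}
\langle f, e_k \rangle = \int_\Gamma f\,\bar e_k\,\tilde W dm =
\frac{1}{2\pi i}\oint_\Gamma \frac{f f^\ast_k\,d\lambda}{D^K\sqrt R}
= \frac{f_\infty}{\kappa_k}.
\label{eq:pair}
\end{equation}
In particular the $e_k$, $k \in \ZZ$, are orthonormal.
Since $e_{k+n} = e_k/z$, a comparison of Fourier coefficients shows that for
$|z| = 1$ the $n \times n$ matrix of the values of
$e_1\tilde W^{1/2}, \ldots, e_n\tilde W^{1/2}$ at the points of $\Gamma$ over $z$
is unitary. Consequently the $e_k$ form a basis, and
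$|\Psi_k|^2 Q/P' = |e_k|^2\tilde W \le 1$ on $\Gamma$.

We now estimate these functions over $\Cc$. For $0 \le r \le n$ put
\[ X = e^{-t\re\chi}\,|\Psi_r|^2\,|Q/P'|, \qquad
X^\ast = e^{t\re\chi}\,|\Psi^\ast_r|^2\,|Q/P'| . \]
Both are at most $1$ on $\Gamma$ and $O(|z|^{-2})$ at infinity. Locally they
are moduli of meromorphic functions whose poles are among the zeros of $QP'$,
counted with multiplicity. By the maximum principle,
\[ \max(\log X, \log X^\ast) \le -2\log|z| +
\sum_j G(\cdot,\mu_j) + \sum_j G(\cdot,c_j), \]
which is $O(\ell^2)$ over $\Cc$, by lemma \ref{lemma:green}.
If $W$ is continued from $E_i$, then (\ref{eq:dm}) and (\ref{eq:self}) give
$|f_r^2W| = |z|^{-2\alpha_i}X$ and
$|(f^\ast_r)^2/(WP'^2)| = |z|^{2\alpha_i}X^\ast$ for $|z| < 1$. Thus
\begin{equation}
|f_r^2 W| + \left|\frac{(f_r^\ast)^2}{WP'^2}\right| \le e^{O(\ell^2)}
\quad\hbox{on } \Cc, \qquad 0 \le r \le n,
\label{eq:bound}
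\end{equation}
on every branch and uniformly in $t$.

Next we pass to polynomials. Let $J$ be the unitary involution which exchanges
the two sides of each band, so that $Je_k = \bar e_k$.
We claim that the polynomials of degree at most $k+d$ are exactly the functions
fixed by $J$ and orthogonal to all $e_j$, $j > k$. One inclusion follows from
(\ref{eq:pair}). For the other, a function orthogonal to those $e_j$ has the form
\begin{equation}
f = \sum_{r=0}^{n-1} e_{k-r}\,u_r(z), \qquad \sum_r \|u_r\|^2 = \|f\|^2,
\label{eq:hardy}
\end{equation}
with $u_r$ in the Hardy space $H^2$ of the disk. It is analytic in
$\CC \setminus E$ and $O(\lambda^{k+d})$ at infinity. If $Jf = f$, its Laurent
series in $z$ near $\Gamma_i$ has symmetric coefficients. The series therefore
converges on both sides of the circle, to an analytic function of $z + 1/z$.
So $f$ is entire, and the claim follows.

Write $j = k_0 + pn + r$ and $j' = k_0 + p'n + r'$, with $p,p' \ge 0$ and
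$0 \le r,r' < n$. Using $f^\ast_{k+n} = zf^\ast_k$ and the definition of $B$,
\[ \langle Je_j, e_{j'} \rangle = \int_\Gamma \bar e_j \bar e_{j'} \tilde W dm
= \int_\Gamma z^{p+p'} B^K \frac{f^\ast_r f^\ast_{r'}}{WP'^2}\,dm . \]
On each of the $n$ branches move the path from the unit circle to $\Cc$.
By (\ref{eq:bound}), the result is at most
$(1 - \delta/2)^{p+p'}(2/3)^K e^{O(\ell^2)}$ in absolute value.
For our choice of $K$, the sum of these bounds over all $j,j' \ge k_0$ is at
most $\eta$. Hence the Gram matrix of the vectors
$\hat e_j = (e_j + Je_j)/2$, $j \ge k_0$, lies between $(1-\eta)/2$ and
$(1+\eta)/2$.

Let $k \ge k_0$. By (\ref{eq:pair}), on polynomials of degree at most $k+d$ the
coefficient of $\lambda^{k+d}$ is the functional
$\kappa_k\langle\cdot,\hat e_k\rangle$. By the claim, its norm is $|\kappa_k|$
times the distance from $\hat e_k$ to the span of the $\hat e_j$, $j > k$.
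The square of this distance is $1/2 + O(\eta)$. The least squared norm of a
monic polynomial of degree $k+d$ in $L^2(\tilde W dm)$ is therefore
\begin{equation}
2\kappa_k^{-2}(1 + O(\eta)).
\label{eq:norms}
\end{equation}

Finally, let $f$ be a real polynomial of degree at most $k_0+n+d$, and expand it
as in (\ref{eq:hardy}) with $k = k_0+n$. We have
$e_{k_0+r}^2\tilde W = f_r^2WB^{-K}$, and $|u_r|^2 = O(\delta^{-1})\|u_r\|^2$ on
$\Cc$. So (\ref{eq:bound}) gives
$|f^2\tilde W B^{2K}| \le (2/3)^K e^{O(\ell^2)}\|f\|^2$ on $\Cc$.
By (\ref{eq:quad}), the squared norm of $f$ in the model is
$(1 + O(\eta))\|f\|^2$. Hence (\ref{eq:norms}) is also the value of $h_{k+d}$ for
$k_0 \le k \le k_0+n$. Since $\kappa_k/\kappa_{k+1} = b_k(t)$ and $k_0$ is a
multiple of $n$, we are done.
\qed

\section{Reconstruction by halves}

We turn to proposition \ref{prop:finite}. For a given order of the nodes put
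\[ p_j(\lambda) = \prod_{i<j}(\lambda - \lambda_i), \qquad
\hat w_j = w_j p_j(\lambda_j), \qquad L_{ij} = w_i p_j(\lambda_i)/\hat w_j . \]
The quotients $\beta_j = \hat w_{j+1}/\hat w_j$ are the bidiagonal coordinates
of \cite{LST}, and $L$ is the lower unipotent matrix called $L_\pi$ there.
Since $L^\top L$ is the Gram matrix of the polynomials $p_j/\hat w_j$, we have
$h_{j-1} = \hat w_j^2\pi_j$, where $\pi_j$ is the $j$-th pivot in the Gaussian
elimination of $L^\top L$.

Let $S$ consist of the first $\lfloor N/2 \rfloor$ indices and $S'$ of the
others, and let $p_S = \prod_{j \in S}(\lambda - \lambda_j)$.
Lagrange interpolation on $S$ gives
\begin{equation}
L = \begin{pmatrix} 1 & 0 \\ C & 1 \end{pmatrix}
\begin{pmatrix} L_S & 0 \\ 0 & L_{S'} \end{pmatrix}, \qquad
C_{ij} = \frac{w_i\,p_S(\lambda_i)}{(\lambda_i - \lambda_j)\,w_j\,p_S'(\lambda_j)},
\label{eq:halves}
\end{equation}
for $i \in S'$, $j \in S$. Here $L_S$ is defined from the weights $w_j$,
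$j \in S$, and $L_{S'}$ from the weights $w_ip_S(\lambda_i)$, $i \in S'$.
The block $C$ depends on the set $S$ only. Call $S$ {\it balanced} if the entries
of $C$ are at most $2^{O(\ell)}$ in absolute value.
Lemma \ref{lemma:balanced} below finds a balanced set at a cost of
$\ell^{O(1)}$ per node. Apply it recursively, updating the weights by fast
sums. This yields an order, the numbers $\hat w_j$, and all the blocks $C$ in the
form $C_{ij} = u_iv_j/(\lambda_i - \lambda_j)$. We normalize $\max|v_j| = 1$,
so that $|u_i| \le 2^{O(\ell)}$.

The pivots are obtained by the same recursion. Given a positive definite form
$H$ on $\RR^S \times \RR^{S'}$, set
\begin{equation}
H'(x,y) = H(x, y + Cx), \qquad H_S(x) = H'(x,0), \qquad
H_{S'}(y) = \min_x H'(x,y).
\label{eq:forms}
\end{equation}
By (\ref{eq:halves}), the pivots of $L^\top HL$ are those of $L_S^\top H_SL_S$
followed by those of $L_{S'}^\top H_{S'}L_{S'}$. Starting from the identity,
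we end with the $1 \times 1$ forms $\pi_j$. There are $O(\log N)$ levels, so all
forms met on the way have their eigenvalues in $[\kappa^{-1},\kappa]$ for some
$\kappa = 2^{O(\ell^2)}$.

It remains to perform (\ref{eq:forms}) quickly and accurately. We treat running
sums as extra unknowns, in the manner of sparse embeddings of rank structured
matrices (\cite{CDGLP}). A {\it chain} on a set of nodes is a positive definite
form $F$ which has at each node one {\it visible} variable and $\ell^{O(1)}$
{\it hidden} ones, and which couples only variables belonging to the same node or
to nodes which are adjacent on the line. It {\it represents} the form obtained by
minimizing over the hidden variables.

Suppose that $F$ represents $H$, with visible variables $(x,x')$.
Replacing the kernel $1/(\lambda_i - \lambda_j)$ by sums of exponentials turns $C$
into a matrix $\tilde C$ as close to it as we wish. Since $\kappa$ is moderate,
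we may assume that this changes $H'$ by a factor $1 + O(\eta)$.
Introduce the variables $y$, and at each node variables for the left and right
running sums of the $v_jx_j$. Let $r$ be the vector of residuals of the
recursions (\ref{eq:running}), of their initial conditions, and of the equation
$x' = y + \tilde Cx$ written in terms of running sums. Each residual involves at
most two adjacent nodes. The multipliers in (\ref{eq:running}) are at most $1$,
so that $|x' - y - \tilde Cx| \le M|r|$ for a moderate $M$. For
$\Theta = \kappa M^2/\eta$, the triangle and Cauchy-Schwarz inequalities give
\[ H(x, y + \tilde Cx) \le \big(H(x,x')^{1/2} + \kappa^{1/2}M|r|\big)^2
\le (1 + \eta)\big(H(x,x') + \Theta|r|^2\big). \]
On the other hand, $r = 0$ can be achieved for every $(x,y)$. Hence the chain
$F' = F + \Theta|r|^2$, with visible variables $(x,y)$, represents $H'$ up to a
factor $1 + O(\eta)$.

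To represent $H_S$, put $y = 0$ and eliminate all variables at the nodes of
$S'$. To represent $H_{S'}$, eliminate all variables at the nodes of $S$.
The elimination of a node costs $\ell^{O(1)}$ and couples only its two
neighbors, so the results are chains.

The parameters $\eta$, $M$, $\Theta$ can be fixed once for all levels.
At each level the number of variables per node increases by $\ell^{O(1)}$, and the
norm of the chain by a moderate amount. The new variables are bounded by a
moderate multiple of the norms of the old ones and of $r$, so the least eigenvalue
of the chain decreases by at most a moderate factor. Restrictions and Schur
complements preserve bounds on eigenvalues. Hence all chains and their
inverses have moderate norms. Cholesky elimination is backward stable
(\cite{Higham}, chapter 10); with $\ell^{O(1)}$ digits, all rounding errors at one
level thus amount to changing the values of a chain by a factor $1 + O(\eta)$.
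Such factors pass unchanged through the operations (\ref{eq:forms}).
We obtain every $\pi_j$ with relative error $O(\eta\log N)$, at a cost of
$N\ell^{O(1)}$ per level. Given lemma \ref{lemma:balanced}, this proves
proposition \ref{prop:finite}.

\section{Accuracy and balanced permutations}

An order is called {\it tight} in \cite{LST} if
$|\beta_j| \le |\lambda_{j+1} - \lambda_j|$ for all $j$. This would not suffice
for us. Place the nodes of odd index in $[0,1/8]$ and those of even index in
$[7/8,1]$, and take all $\beta_j = 3/4$. The order is tight, but for even $N$ we
have $|L_{N1}| \ge (3/4)^{N-1}8^{N/2-1}$, which grows exponentially.
The greedy rule of Leja (\cite{Reichel}), as usually implemented, takes
quadratic time. We use instead a discrete version of Rakhmanov's constrained
equilibrium problem (\cite{Rakhmanov}). It is solved with a dyadic
preconditioner, whose quality reflects known properties of the Haar system in
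$H^{-1/2}$ (\cite{Oswald}).

\begin{lemma}
\label{lemma:balanced}
For nodes as in proposition \ref{prop:finite} and weights with moderate
logarithms, a balanced set of size $\lfloor N/2 \rfloor$ can be found in
$N\ell^{O(1)}$ bit operations.
\end{lemma}

\proof
Number the nodes increasingly and translate them into $[0,1)$. In this proof
$\delta = 2^{-\ell}$. Let $Y_{ij} = -\log|\lambda_i - \lambda_j|$ for $i \ne j$
and $Y_{ii} = 1 + \log(1/\delta)$. We minimize
\[ \Phi(x) = \tfrac12 x^\top Yx - \sum_i x_i\log|w_i| \quad\hbox{on}\quad
\Kk = \Big\{ x \in [0,1]^N : \sum_i x_i = \lfloor N/2 \rfloor \Big\}. \]
For an interval $I$ write $x(I) = \sum_{\lambda_i \in I} x_i$. Let
$\|x\|_\ast^2 = \sum_I x(I)^2$, the sum being over the dyadic intervals of
$[0,1)$ of length at least $\delta$. We first show that
\begin{equation}
x^\top Yx \le O(\ell^2)\,\|x\|_\ast^2, \qquad
\|x\|_\ast^2 \le O(\ell^3)\,x^\top Yx \qquad (x \in \RR^N).
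\label{eq:equiv}
\end{equation}
Put $X(u) = x((-\infty,u))$ and $e(s) = s^{-1}\int (X(u+s) - X(u))^2du$.
The matrix of the form $e(s)$ is $(1 - |\lambda_i - \lambda_j|/s)_+$, whence
\[ x^\top Yx = \int_\delta^1 e(s)\,\frac{ds}{s} + e(1), \qquad
e(\delta) = |x|^2 . \]
The nodes in $[u,u+s)$ are those of a disjoint union of $O(\ell)$ dyadic intervals
contained in $[u-\delta, u+s+\delta]$. A given dyadic interval is used for a set
of $u$ of measure at most $3s$. So $e(s) \le O(\ell)\|x\|_\ast^2$, which gives
the first inequality.

For the second, let $e^\ast$ be the maximum of $e(s)$ over dyadic
$s \in [\delta,1]$. By the triangle inequality in $L^2$, $e(2s) \le 2e(s)$ and
$s\,e(s) \le 2s'e(s') + 2(s+s')e(s+s')$. Averaging over $s' \in [s,2s]$ when
$s \le 1/4$, we get $e^\ast = O(x^\top Yx)$. Let $X_s(u)$ be the mean of $X$
on $[u,u+s]$. Then $X_s(u+s) - X_s(u) = 2(X_{2s}(u) - X_s(u))$, and the squares
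of these numbers for $u \in s\ZZ$ add up to at most $e(s)$. Also
$\sum_{u \in \delta\ZZ}(X_\delta(u) - X(u))^2 \le |x|^2$. Telescoping over the
scales, $\sum_{u \in s\ZZ}(X(u+s) - X(u))^2 = O(\ell^2)e^\ast$ for dyadic $s$.
Summation over $s$ completes the proof of (\ref{eq:equiv}).

Let $\beta = O(\ell^2)$ be the constant in the first inequality, and consider
the map which takes $x$ to the minimizer $y \in \Kk$ of
\begin{equation}
\nabla\Phi(x)\cdot y + \tfrac\beta2\|y - x\|_\ast^2 .
\label{eq:prox}
\end{equation}
It is a gradient step followed by a projection, both for the norm
$\|\cdot\|_\ast$. By (\ref{eq:equiv}) it is a contraction with ratio
$1 - \ell^{-O(1)}$, and its fixed point is the minimizer $x^\ast$ of $\Phi$.
Thus $\ell^{O(1)}$ approximate steps compute $x^\ast$. The gradient is a fast sum.

To minimize (\ref{eq:prox}), consider a dyadic interval $I$ and a real number
$\theta$. Keep only the terms of (\ref{eq:prox}) belonging to nodes and intervals
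inside $I$, subtract $\theta y(I)$, and minimize subject only to
$0 \le y_i \le 1$. Let $f_I(\theta)$ be the resulting $y(I)$.
For an interval of length $\delta$ containing $\lambda_i$, this is
$x_i + (\theta - \partial_i\Phi(x))/\beta$ truncated to $[0,1]$.
If $I$ has halves $I'$, $I''$, then
\[ f_I(\theta) = (f_{I'} + f_{I''})(\theta'), \qquad
\theta' = \theta - \beta\,(f_I(\theta) - x(I)). \]
So the graph of $f_I$ is a shear of that of $f_{I'} + f_{I''}$.
Each $f_I$ is nondecreasing, has slope at most $1/\beta$, and is piecewise linear
with at most two vertices per node of $I$. Build these graphs from the bottom up,
skipping empty intervals. Then solve $f_{[0,1)}(\theta) = \lfloor N/2 \rfloor$ and
descend with the formula for $\theta'$. The cost is $N\ell^{O(1)}$.
Round the vertices at each level, preserving monotonicity. The shear does not
increase the uniform distance between nondecreasing functions, so errors grow by
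a moderate factor overall. At the top a small residual is enough, because all
$y_i$ are nondecreasing in $\theta$.

Finally, take $x$ within $1/(10N)$ of $x^\ast$ in each coordinate, and replace
coordinates within $1/(10N)$ of $0$ or $1$ by that integer. Let $S$ be the set of
indices at which $\lfloor 1/2 + x_1 + \cdots + x_i \rfloor$ increases. Then
$|S| = \lfloor N/2 \rfloor$, $x^\ast_j > 0$ for $j \in S$, and $x^\ast_i < 1$ for
$i \notin S$. The optimality of $x^\ast$ gives
$\partial_j\Phi(x^\ast) \le \partial_i\Phi(x^\ast)$ for such $i$, $j$.
The partial sums of $1_S - x^\ast$ are at most $1$ in absolute value, and each
row of $Y$ is unimodal with entries in $[0,\ell+1]$. Summation by parts shows that
the coordinates of $Y(1_S - x^\ast)$ are $O(\ell)$. Therefore
\[ \log|C_{ij}| = \partial_j\Phi(1_S) - \partial_i\Phi(1_S) + Y_{ij} - Y_{jj}
\le O(\ell). \]
\qed

\section{The direct problem}

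To make $T$ generic we perturb it. Gronwall's inequality would only allow
perturbations which are exponentially small in $t$. Positivity gives much more.

\begin{lemma}
\label{lemma:stable}
Let two doubly infinite matrices with positive $b_k$ and norm at most $1$ differ
by at most $\eta \le 1/2$ in every $a_k$ and every $\log b_k$. Then at time
$t \ge 0$ the numbers $\log b_k$ differ by
$O(\eta(1+t)(t + \log(1/\eta)))$.
\end{lemma}

\proof
Fix $k$ and replace each lattice by the open one formed by the sites within
distance $N$ of $k$. Norms are conserved and (\ref{eq:toda}) couples only nearest
neighbors. Iterating the integral form of the equations, we see that up to time
$t$ the entries $a_k$, $a_{k+1}$ change by $O(t)^{N-2}/(N-2)!$.
This is at most $\eta$ for some $N = O(t + \log(1/\eta))$, and then
$\log b_k(t)$ changes by at most $t\eta$.

For the open lattice, Moser's solution and (\ref{eq:heine}) give the classical
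formula (see \cite{Symes})
\[ b_j(t)^2 = b_j(0)^2\,M_{j+1}M_{j-1}/M_j^2, \]
where $M_j$ is the leading principal minor of order $j$ of $e^{tT(0)}$.
This minor is a diagonal entry of the exponential of the $j$-th additive compound
of $tT(0)$. The compound has sums of $j$ numbers $ta_i$ on the diagonal, and zeros
or numbers $tb_i$ elsewhere. Hence $M_j$ is nondecreasing in each $a_i$, and is a
power series in the $b_i$ with nonnegative coefficients.
Adding $\eta$ to all $a_i$ adds $jt\eta$ to $\log M_j$. If all $b_i$ are multiplied
by $e^u$, then $\log M_j$ is convex in $u$ and $O(jt)$ for $|u| \le 1$, so its slope
is $O(jt)$ for $|u| \le 1/2$. By monotonicity, the two values of $\log M_j$ differ
by $O(Nt\eta)$.
\qed

Remove the middle index of a finite Jacobi matrix, and repeat on the two blocks
which remain. Call the matrix {\it $\delta$-separated} if each block met in this
process, and each such block with its middle row and column deleted, has
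eigenvalues at least $\delta$ apart. The next lemma is the divide and conquer
method of Gu and Eisenstat (\cite{GE}), run without deflation so as to retain
relative accuracy in very small coordinates.

\begin{lemma}
\label{lemma:direct}
Consider a $\delta$-separated Jacobi matrix of order at most $n$ and norm at most
$1$, with $1/\delta$ and all $\log b_k$ moderate. There is a fast computation of
its eigenvalues and of the logarithms of the absolute values of the first and last
coordinates of its unit eigenvectors.
\end{lemma}

\proof
These logarithms are moderate, by the three term recurrence. Suppose that the
data are known for the two sides of a block with indices $p, \ldots, q$ and middle
index $c$. The eigenvalues of the block are the zeros of (\ref{eq:secular}), where
$a = a_c$, the $d_j$ are the eigenvalues of the two sides, and $r_j$ is
$b_{c-1}^2v_j(c-1)^2$ or $b_c^2v_j(c+1)^2$. They are computed by bisection. Being
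eigenvalues of a symmetric arrowhead matrix, they depend stably on the $d_j$ and
$\sqrt{r_j}$. The unit eigenvector for $\lambda$ satisfies
\[ v(c)^{-2} = 1 + \sum_j \frac{r_j}{(\lambda - d_j)^2}, \qquad
|v(p)| = |v(c)|\,\frac{b_p \cdots b_{c-1}}{\prod_{\rm left}|\lambda - d_j|}, \]
and similarly for $v(q)$. All terms are handled by fast sums, except for a
possible pole $d_j$ with $|\lambda - d_j| \le \delta/10$. In that case we use
$\lambda - d_j = r_j/F_j(\lambda)$, where $F_j$ is $F$ without its $j$-th term.

We claim that $|F_j(\lambda)| \ge \delta/4$. Say $\lambda > d_j$, so that
$F_j(\lambda) > 0$. By separation $F$ has no zero or pole in
$[d_j - \delta/2, d_j)$, and is thus positive there. Since $F_j' \ge 1$,
\[ 0 < F(d_j - \delta/2) \le F_j(\lambda) - \delta/2 + 2r_j/\delta
\le 2F_j(\lambda) - \delta/2, \]
as claimed. Hence $\log|\lambda - d_j|$ can be computed. Errors grow by a factor
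$(n/\delta)^{O(1)}$ at each of the $O(\log n)$ levels.
\qed

Separation is provided by Minami's estimate (\cite{Minami}; for an arbitrary
matrix, \cite{CGK}). Add independent random variables with density at most $\rho$
to the diagonal entries of a fixed real symmetric matrix of order $n$. Then a given
interval of length $\epsilon$ contains two or more eigenvalues with probability
$O((\rho n\epsilon)^2)$.

\section{Operational costs}

We now prove theorem \ref{theo:main}. Using $3n$ as a period if necessary,
assume $n \ge 3$. Changing the signs of $t$ and of the $a_k$, assume $t \ge 0$.
Dividing $T$ and multiplying $t$ by $2^{\ell+5}$, assume $\|T\| \le 1/8$.
Replace vanishing $b_k$ by $\exp(-2^{C'\ell})$ for a large constant $C'$. By
Gronwall's inequality, the effect on the $a_k(t)$ and on the logarithms of the other
$b_k(t)$ is negligible. It suffices to find all $\log b_k(t)$ with any prescribed
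error $2^{-O(\ell)}$. Indeed, their second derivatives are bounded, so that
difference quotients give the numbers $a_{k+1}(t) - a_k(t)$, and $\sum a_k$ is
conserved.

\smallskip\noindent{\it Perturbation.}
Add to each $a_k$, and to $\log b_0$, independent random variables uniform in
$[-\eta_0,\eta_0]$, and extend periodically. By lemma \ref{lemma:stable}, this is
harmless for some $\eta_0 = 2^{-O(\ell)}$. Cover $[-1,1]$ by $O(1/\delta)$
overlapping intervals of length $2\delta$ and apply Minami's estimate to $O(n)$
matrices. Outside an event of probability $O(n^3\delta/\eta_0^2)$, all gaps have
length at least $\delta$ and the block with indices $1, \ldots, n-1$ is
$\delta$-separated. That block does not involve $b_0$, so the probability that some
$|\log|\rho_j||$ is less than $2\delta$ is $O(n\delta/\eta_0)$.
For a suitable $\delta = 2^{-O(\ell)}$ the matrix is thus generic, and its block
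separated, with probability at least $1 - 2^{-\ell}$. We assume this from now on;
otherwise the algorithm stops at its time limit. Only $\ell^{O(1)}$ digits of each
random variable are ever read.

\smallskip\noindent{\it Nodes.}
Lemma \ref{lemma:direct} gives the $\mu_j$ and $\log|\rho_j|$, and hence the
factorization $Q = Q_1Q_2$. The $z_l$ are found by bisection on the argument of
$B$, whose derivative lies between $1$ and $O(s/\delta)$. As $B(\pm1) = 1$, this
bound also shows that the inverses of the differences of the $\zeta_l$ are
moderate. For each $l$, the nodes $x_{il}$ are the zeros of
\[ \frac{P - A\zeta_l}{Q} = \lambda - a_0 +
\sum_j \frac{A(\Delta(\mu_j) - \zeta_l)}{Q'(\mu_j)(\lambda - \mu_j)} . \]
The residues are negative, by interlacing, and add up to $-b_0^2 - b_{n-1}^2$.
So this is a secular function, and the nodes are computed fast. So are the $c_j$,
which are the zeros of $\sum_i 1/(\lambda - x_{i1})$. Logarithms of very small
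distances come from the identities
\[ \prod_i |\mu_j - x_{il}| = A\,|\Delta(\mu_j) - \zeta_l|, \qquad
\prod_{i'} |x_{il} - x_{i'l'}| = A\,|\zeta_l - \zeta_{l'}| . \]
In each product at most one factor is less than $\delta/2$, and the others are
handled by fast sums. The right sides are known to high relative accuracy, since
$|\Delta(\mu_j)| \ge 2 + \delta^2$.

\smallskip\noindent{\it Frequencies and weights.}
Apply the rule (\ref{eq:quad}) on each band to the integrals which define $U_j$
outside $E_j$, to those in (\ref{eq:freq}), and to $\nu_j$. For $U_j$ on $E_j$ use
(\ref{eq:self}). By (\ref{eq:koebe}) all integrands have moderate continuations, so
that some $K = \ell^{O(1)}$ gives any tolerance we need here.
The values $U_i(x_{il})$ are fast sums. The left side of (\ref{eq:freq}) is then
obtained from $\gamma$ in two steps. A sum with kernel $1/x$ gives the
$\sigma(x_{il})$. A sum with kernel $\log|x|$ between different bands, plus terms
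involving one band at a time, gives the $\int U_i\sigma\,dm$.

Take the $\sigma(x_{il})$ and the running sums of both steps as additional
unknowns, ordered by position on the line. We get a square system of order
$n\ell^{O(1)}$ and bandwidth $\ell^{O(1)}$. The additional equations determine the
additional unknowns with a moderate inverse. Their elimination leaves a matrix as
close as we wish to that of (\ref{eq:freq}). By lemma \ref{lemma:freq}, the banded
system has a moderate condition number, and Cholesky elimination on its normal
equations solves it fast. This gives the $\nu_j$, then the $\alpha_j$, and, by
further fast sums, the logarithms of all the weights of the model.
These logarithms are moderate.

\smallskip\noindent{\it Thin bands.}
Let $N = 2k_0$ be the number of atoms of the model and
$\vartheta = (\eta\delta/N^3)^2$. By (\ref{eq:koebe}), the distances between nodes
of one band differ from each other by at most a moderate factor. If these nodes
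span at least $\vartheta/2$, they are sufficiently separated for proposition
\ref{prop:finite}. If they span at most $\vartheta$, we replace them as follows.
Let $h'_l$ and $\tau'_l$ be the numbers (\ref{eq:heine}) for this group of atoms
alone. They are computed by applying proposition \ref{prop:finite} to the rescaled
group. Let $x$ be one of its nodes. Multiplication by $\lambda - x$ shows that
$h'_{l+1} \le \vartheta^2h'_l$. The new group has the same number of atoms, with mass
\[ \frac{h'_l}{(l!)^2\,\vartheta^l} \quad\hbox{at}\quad x + l\sqrt\vartheta,
\qquad l = 0, 1, \ldots . \]
In formula (\ref{eq:heine}) for the new group, the set $\{0, \ldots, k-1\}$
contributes exactly $\tau'_k$. Moving one element of a set from $l$ to $l+1$
multiplies the squared Vandermonde determinant by at most $(l+1)^2$, and so the
whole term by at most $\vartheta$. At most $2^p$ sets are reached in $p$ moves.
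The new group therefore has the same $\tau'_k$, up to a factor
$1 + O(\vartheta)$.

Now consider (\ref{eq:heine}) for the whole measure, old or new. In the factors
which involve two different groups, replace every node of a thin group by its point
$x$. Each term changes by a factor $1 + O(\eta)$, and the resulting sum depends on
a thin group only through its $\tau'_k$. Hence the replacement changes every $h_k$
of the model by a factor $1 + O(\eta)$.

\smallskip
We have obtained a measure with $n\ell^{O(1)}$ atoms to which proposition
\ref{prop:finite} applies, with $\ell^{O(1)}$ in place of $\ell$. By the remark
after (\ref{eq:heine}), the errors in its computed nodes and weights are amplified
only moderately. Proposition \ref{prop:model} then yields all $\log b_k(t)$.
Every step is fast, and theorem \ref{theo:main} is proved.
\qed

The tools for finite matrices also apply to the discrete analogue of the open
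lattice.

\begin{coro}
Let $T$ be a Jacobi matrix of order $n \le 2^\ell$, given as in theorem
\ref{theo:main}, with spectrum in $[2^{-\ell},1/2]$ and all
$b_k \ge \exp(-2^\ell)$. For $p \le 2^\ell$, its $p$-th unshifted $QR$ iterate
can be found with the accuracy, probability and cost stated in that theorem.
\end{coro}

\proof
Let $h_k^{(q)}$, $\tau_k^{(q)}$ correspond to the masses $\lambda_i^qw_i^2$.
The iterate is the Jacobi matrix for $q = 2p$. Its off-diagonal entries $b_k$ are
given by the $h_k^{(2p)}$, its pivots are
$\pi_k = h_{k-1}^{(2p+1)}/h_{k-1}^{(2p)}$, and its diagonal entries are
$\pi_k + b_{k-1}^2/\pi_{k-1}$, the last term being absent for $k = 1$.
After a random perturbation of the diagonal of $T$, of size $\eta_0$, lemma
\ref{lemma:direct} and proposition \ref{prop:finite} compute all these numbers fast.

To control the perturbation, note that $\tau_k^{(0)}$ does not depend on the
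diagonal and that $\tau_k^{(q)}/\tau_k^{(0)}$ is a leading principal minor of $T^q$.
By the Cauchy-Binet formula, this minor is a polynomial of degree $2qk$, with
nonnegative coefficients, in the entries of the bidiagonal Cholesky factor of $T$.
Pivots are monotone in the order of quadratic forms, so these entries change by
factors $1 + O(2^\ell\eta_0)$. Some $\eta_0 = 2^{-O(\ell)}$ therefore suffices.
\qed

\end{document}
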